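# Sharp geometric inequalities for the eigenvalues of concentrated Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a finite irreducible Markov chain, not necessarily reversible, whose stationary distribution gives mass $\alpha>\frac12$ to one state. We determine, in closed form, the supremum of the second largest eigenvalue modulus $\rho$ over all such chains with given $\alpha$ and given conductance $h$. For $h\le1/\sqrt2$, it equals $\max\{(1-\alpha)/\alpha,\sqrt{1-h^2}\}$. We also prove that $1-\rho^2\ge(2\alpha-1)\bar\phi^2$, where $\bar\phi$ is the symmetric isoperimetric constant, and that the factor $2\alpha-1$ and the threshold $\frac12$ are optimal. François obtained an inequality of this form, with a smaller factor, for reversible chains with $\alpha>0.702$. The new inequality also holds for the numerical radius, and so gives explicit convergence estimates without reversibility. For reversible chains, a bound involving the holding probability of one state is valid at every level of concentration. It is applied to the Metropolis–Hastings dynamics.

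*Keywords:* Markov chain; eigenvalues; isoperimetric constant; numerical radius; return time; Metropolis–Hastings dynamics

*2020 Mathematics Subject Classification:* Primary 60J10. Secondary 15A42; 65C05

## 1. Introduction

A standard way to minimize a function $H$ on a finite set $E$ is to run a Markov chain whose stationary distribution is the Gibbs distribution
$$\pi_T(i)=Z_T^{-1}e^{-H(i)/T}.$$
If $H$ has a unique minimizer $i_*$ and the temperature $T$ is low, then $\alpha=\pi_T(i_*)$ is close to one. The number $\alpha$ is the limiting probability that the algorithm returns the right answer. How fast this limit is approached depends on $\rho$, the largest modulus of an eigenvalue other than $1$.

The usual isoperimetric constants do not control $\rho$ in general, because they do not detect periodicity. François [6, 7] observed that they do control it for reversible chains concentrated on one state. The main theorem of [7] bounds $\rho$ in terms of $\alpha$ and the symmetric isoperimetric constant when $\alpha>0.702$. That article also asks for results at lower levels, such as $0.5$.

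Here we solve the underlying extremal problem. For every $\alpha>\frac12$ and every value of the conductance, we find the best possible bound on $\rho$. The bound holds without reversibility, although reversible chains already approach it. We also find the optimal constant and the optimal threshold in the inequality of [7].

Section 2 reviews earlier work and states the results, which are proved in Section 3. Section 4 treats the Metropolis–Hastings dynamics, and Section 5 discusses the scope of the bounds.

## 2. Background and presentation of the main results

### 2.1. Previous results

Let $P=(p(i,j))$ be an irreducible transition matrix on a set $E$ of $n\ge2$ states, with stationary distribution $\pi$. Put
$$a(i,j)=\pi(i)p(i,j),\qquad a(S,S')=\sum_{i\in S,\,j\in S'}a(i,j),$$
and let $\rho(P)$ be the largest modulus of an eigenvalue $\lambda\neq1$. Stationarity gives $a(S,S^c)=a(S^c,S)$. Fix a state $i_*$ and write
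$$\alpha=\pi(i_*),\qquad \beta=1-\alpha,\qquad r=\beta/\alpha,\qquad D=E\setminus\{i_*\}.$$
The isoperimetric constants used below are
$$\bar\phi=\min_{\varnothing\ne S\subsetneq E}\frac{a(S,S^c)}{\pi(S)\pi(S^c)},\qquad \phi_*=\min_{\varnothing\ne S\subseteq D}\frac{a(S,S^c)}{\pi(S)}.$$
They satisfy
$$\alpha\bar\phi\le\phi_*\le1.\tag{1}$$
If $\alpha>\frac12$, the sets of mass at most $\frac12$ are exactly the subsets of $D$, so $\phi_*$ is the usual *conductance*.

For reversible chains, the second eigenvalue satisfies the Cheeger inequalities of Lawler and Sokal [10] and Sinclair and Jerrum [13]. A refined form is $\lambda_2\le(1-\phi_*^2)^{1/2}$; see [11]. Without reversibility, such inequalities bound the real parts of the eigenvalues [4], but not their moduli.

François [7, Theorem 3.1] proved that a reversible chain satisfies
$$1-\rho(P)^2\ge K_*^2\bar\phi^2,\qquad K_*=1-\sqrt{1-\alpha}\,(1+\sqrt\alpha),\tag{2}$$
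provided that $K_*>0$, which requires $\alpha$ to exceed about $0.70$. His earlier article [6] gives $1-\rho(P)^2\ge(2-1/\alpha)^2\phi^2$ for reversible chains with $\alpha>\frac12$. There $\phi\le\phi_*$ is the minimum of $a(S,S^c)/\pi(S)$ over all proper subsets.

Later work on the bottom of the spectrum uses other constants or additional structure. For reversible chains, the dual Cheeger inequality of Trevisan [14] and Bauer and Jost [1] gives, in the form of [1], $\lambda_n\ge-(1-\phi_-^2)^{1/2}$. Here $\phi_-$ is the minimum of $1-2a(S,S')/\pi(S\cup S')$ over disjoint non-empty sets. This quantity is at least $\phi_*$ if $i_*\notin S\cup S'$, and at least $a(i_*,i_*)\ge2\alpha-1$ otherwise. Thus known results imply
$$1-\rho(P)^2\ge\min\{\phi_*^2,(2\alpha-1)^2\}\qquad(P\text{ reversible},\ \alpha>\tfrac12).\tag{3}$$

Montenegro [11] bounds $\rho(P)$ for general chains by means of a modified Cheeger constant. That constant can vanish for a concentrated non-reversible chain, for instance when $p(i,j)=1$ for two states of equal mass. Ding, Hu, Liu and Zhou [5] obtain sharp comparisons between the two ends of the spectrum of a symmetric non-negative matrix. Their bounds on the smallest eigenvalue concern graphs with regularity properties.

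### 2.2. Main results

For $0<h\le1$, set $\omega=\sqrt{1-h^2}$ and define the non-decreasing function
$$J_h(x)=\begin{cases}\omega&\text{if }x\le\omega,\\[1mm] \dfrac{x^2+\omega^2}{2x}&\text{if }x>\omega.\end{cases}$$
The first result (Theorem 3.1) is that every irreducible chain with $\alpha>\frac12$ and $\phi_*\ge h$ satisfies
$$\rho(P)\le R(\alpha,h):=\max\{r,\ J_h(2hr+h-1)\}.\tag{4}$$
This is best possible for every pair $(\alpha,h)$. When $\phi_*\le1/\sqrt2$, it reads
$$1-\rho(P)^2\ge\min\Big\{\phi_*^2,\ \frac{2\alpha-1}{\alpha^2}\Big\}.$$
In comparison with (3), the dependence on $2\alpha-1$ is linear instead of quadratic, and reversibility is not needed.

The second result (Theorem 3.2) is the optimal form of (2). For every irreducible chain with $\alpha>\frac12$,
$$1-\rho(P)^2\ge(2\alpha-1)\,\bar\phi^2.\tag{5}$$
Equality occurs for every $\alpha\in(\frac12,1)$, and no positive constant is possible for $\alpha\le\frac12$. At $\alpha=0.75$, the factor $K_*^2\approx0.0045$ is replaced by $0.5$. At $\alpha=0.9$, the factor $K_*^2\approx0.147$ is replaced by $0.8$. We prove (5) for the numerical radius, which yields a total variation estimate at every step (Corollary 3.2).

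The third result (Theorem 3.3) concerns reversible chains, with no restriction on $\alpha$. If $\phi_*\ge h$, then
$$\rho(P)\le J_h\big(1+h-2p(i_*,i_*)\big).$$

The proofs start from the co-area argument of [10, 13], applied to a truncated square. This gives a sharp estimate for the generating function of the return time to $i_*$. Passing from return times to convergence rates is classical in renewal theory; see Baxendale [2] and Bednorz [3]. In particular, the treatment of negative eigenvalues in Theorem 3.3 follows the idea used for reversible chains in [2]. The new steps are the estimate of Lemma 3.1 and the arguments for complex eigenvalues and the numerical radius.

## 3. Geometric inequalities for the eigenvalues of a concentrated chain

### 3.1. The exact Cheeger-like estimate

We work in the complex space $L^2(\pi)$, with $\langle f,g\rangle=\sum_i\pi(i)\overline{f(i)}g(i)$.

**Theorem 3.1.** *Let $P$ be irreducible, with $\alpha>\frac12$, and let $0<h\le\phi_*$. Then $\rho(P)\le R(\alpha,h)$.*

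*Moreover, for all $\alpha\in(\frac12,1)$ and $h\in(0,1]$, the supremum of $\rho(P)$ over the finite irreducible reversible chains with $\pi(i_*)=\alpha$ and $\phi_*=h$ equals $R(\alpha,h)$.*

**Corollary 3.1.** *If $\alpha>\frac12$ and $h\le1/\sqrt2$, then $R(\alpha,h)=\max\{r,\sqrt{1-h^2}\}$.*

*Proof.* Let $x_0=2hr+h-1$. If $x_0\le\omega$, there is nothing to prove. Otherwise $x_0>\omega\ge h$, and
$$J_h(x_0)-r=\frac{(1-h)(h-x_0)(1+h+x_0)}{2hx_0}<0.$$
Both maxima then equal $r$. ∎

All our upper bounds are continuous in $h$, so we may assume in their proofs that $0<h<1$ and $h\le\phi_*$. The following notation and lemmas are valid for every $\alpha\in(0,1)$.

Put $s=p(i_*,i_*)$ and $u=1-s$. Since $\alpha u=a(D,\{i_*\})$ lies between $h\beta$ and $\beta$, there is $y\in[0,1]$ such that
$$u=r(1-y)+rhy,\qquad r-u=ry(1-h).\tag{6}$$
For $\mu\in[\omega,1]$, put
$$x=\mu+\sqrt{\mu^2-\omega^2}\in[\omega,1+h],\qquad z=\frac{1+h}{x}\ge1.$$
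Then $\mu=J_h(x)$, and direct expansion gives
$$2\mu=\frac{1+h}{z}+(1-h)z,\tag{7}$$
$$2(1+\mu)=(z+1)(x+1-h),\qquad 2(1-\mu)=(z-1)(x-1+h).\tag{8}$$
We also have
$$1\le\mu z\le1+\sqrt{1-\mu^2}.\tag{9}$$
Indeed, with $t=\sqrt{\mu^2-\omega^2}$, we have $\mu z-1=(h\mu-t)/x$ and $h^2\mu^2-t^2=\omega^2(1-\mu^2)$. Hence $0\le h\mu-t\le\omega\sqrt{1-\mu^2}$, and (9) follows from $x\ge\omega$.

The first lemma is a Cheeger inequality for functions that need not vanish at $i_*$.

**Lemma 3.1.** *For every real function $g$ on $E$ and every $\mu\in[\omega,1]$,*
$$\langle g,Pg\rangle-\mu\|g\|^2\le\alpha\,g(i_*)^2\Big(s-\mu+\frac{r(1-y)}{\mu}+rhyz\Big).\tag{10}$$

*Proof.* Write $g_i=g(i)$ and $g_*=g(i_*)$, and set
$$\gamma=\frac{z-\mu}{1+h}\ge0,\qquad d=\frac{z-1/\mu}{1-h}\,g_*^2\ge0.$$
By (7),
$$\mu+(1+h)\gamma=z,\qquad \mu-(1-h)\gamma=1/z.\tag{11}$$
Adding these identities and using $z+1/z\ge2$ gives $1-\mu\le h\gamma$.

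Define $\psi_i=\max\{\gamma g_i^2-d,0\}$ for $i\in D$, and $\psi_{i_*}=0$. For $t\ge0$, the level set $S_t=\{\psi>t\}$ is contained in $D$. Both marginals of $a$ equal $\pi$, so
$$\sum_{i,j}a(i,j)|\psi_i-\psi_j|=2\int_0^\infty a(S_t,S_t^c)\,dt\ge2h\sum_i\pi(i)\psi_i=h\sum_{i,j}a(i,j)(\psi_i+\psi_j).$$
Therefore the left-hand side of (10) is at most $\frac12\sum_{i,j}a(i,j)\Lambda(i,j)$, where
$$\Lambda(i,j)=2g_ig_j-\mu(g_i^2+g_j^2)+|\psi_i-\psi_j|-h(\psi_i+\psi_j).$$
We bound this symmetric function on three classes of pairs.

First let $i,j\in D$, with $\psi_j\ge\psi_i$. If $\psi_j>0$, then $\psi_i\ge\gamma g_i^2-d$ and (11) give
$$\Lambda(i,j)\le2g_ig_j-zg_i^2-g_j^2/z+2hd\le2hd.$$
If $\psi_j=0$, then $\gamma g_i^2\le d$ and $\gamma g_j^2\le d$, so again
$$\Lambda(i,j)\le(1-\mu)(g_i^2+g_j^2)\le h\gamma(g_i^2+g_j^2)\le2hd.$$

Next consider a pair formed by $i_*$ and $j\in D$. If $\psi_j=0$, then
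$$\Lambda(i_*,j)=2g_*g_j-\mu g_j^2-\mu g_*^2\le(1/\mu-\mu)g_*^2.$$
If $\psi_j>0$, then
$$\Lambda(i_*,j)=2g_*g_j-g_j^2/z-\mu g_*^2-(1-h)d\le(z-\mu)g_*^2-(1-h)d=(1/\mu-\mu)g_*^2.$$

Finally, $\Lambda(i_*,i_*)=2(1-\mu)g_*^2$.

Under $a$, the three classes have masses $\alpha(r-u)$, $2\alpha u$ and $\alpha s$. By (6), the left-hand side of (10) is thus at most
$$\alpha g_*^2\big[rhy(z-1/\mu)+u(1/\mu-\mu)+s(1-\mu)\big].$$
This equals the right-hand side of (10). ∎

Applying the lemma to $|g|$ with $\mu=\omega$ recovers the classical Dirichlet form of Cheeger's inequality:
$$|\langle g,Pg\rangle|\le\omega\|g\|^2\qquad\text{for every complex }g\text{ with }g(i_*)=0.\tag{12}$$
In particular, the restriction $P_D$ of $P$ to $D$ has spectral radius at most $\omega$.

Let $\tau\ge0$ be the hitting time of $i_*$. Let $s_k$ be the probability that the chain started at $i_*$ first returns there at step $k$. Thus $s_1=s$, and Kac's formula $\sum_kks_k=1/\alpha=1+r$ gives
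$$\sum_{k\ge2}s_k=u,\qquad\sum_{k\ge2}(k-2)s_k=r-u.\tag{13}$$

**Lemma 3.2.** (a) *For $\omega<\mu\le1$,*
$$\sum_{k\ge2}s_k\mu^{1-k}\le\frac{r(1-y)}{\mu}+rhyz.\tag{14}$$

(b) *If $\lambda\ne1$ is an eigenvalue of $P$ with $|\lambda|>\omega$, then*
$$\sum_{k\ge1}s_k\lambda^{-k}=1\qquad\text{and}\qquad\operatorname{Re}\lambda<|\lambda|^2.\tag{15}$$

*Proof.* For complex $\zeta$ with $|\zeta|>\omega$, the series defining $g_\zeta(i)=\mathrm E_i[\zeta^{-\tau}]$ converges absolutely. On $D$, its sum is $(\zeta-P_D)^{-1}p(\cdot,i_*)$. Hence $g_\zeta$ is the only function with $g_\zeta(i_*)=1$ and $Pg_\zeta=\zeta g_\zeta$ on $D$. Moreover, $Pg_\zeta(i_*)=\sum_{k\ge1}s_k\zeta^{1-k}$.

For $g=g_\mu$, the left-hand side of (10) is therefore $\alpha(\sum_{k\ge1}s_k\mu^{1-k}-\mu)$. This proves (a).

For (b), let $f$ be an eigenfunction for $\lambda$. By (12), $f(i_*)\ne0$, so we may take $f(i_*)=1$. Then $f=g_\lambda$, and the eigenvalue equation at $i_*$ is the first assertion. Since $f$ has mean zero under $\pi$, applying (12) to $f-1$ gives
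$$\big|\lambda\|f\|^2+1\big|<|\lambda|\,(\|f\|^2+1).$$
Consequently,
$$|\lambda|^2\|f\|^2+\operatorname{Re}\lambda=\operatorname{Re}\big[\bar\lambda(\lambda\|f\|^2+1)\big]<|\lambda|^2(\|f\|^2+1),$$
which is the second assertion. ∎

*Proof of the upper bound in Theorem 3.1.* Suppose that an eigenvalue $\lambda\ne1$ has modulus $\mu>R(\alpha,h)$. Then $\omega<\mu\le1$. After conjugating if necessary, write $\lambda=\mu e^{-2\mathrm i\xi}$ with $0\le\xi\le\pi/2$. Put
$$\sigma=\sin\xi,\qquad v=h\mu z,\qquad N=\frac{\mu(1+\mu)}{r},\qquad B=N-\mu h.$$

*Step 1: bounds on the parameters.* By (15), $\cos2\xi<\mu$. Hence $\sigma>0$ and $1-\mu^2\le2(1-\mu)<4\sigma^2$. From (9),
$$v\le h\,(1+\min\{1,2\sigma\})\le2h.\tag{16}$$
Since $\mu>r$, we have $N>1+\mu$. Together with $\mu\ge\omega\ge1-h^2$ and $h(1-h)\le\frac14$, this gives
$$B>1+(1-h^2)(1-h)\ge2-\tfrac54h.\tag{17}$$
Since $J_h(x)=\mu>J_h(2hr+h-1)$, we have $x+1-h>2hr$. By (8), $1+\mu>hr(1+z)$, that is,
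$$B>v.\tag{18}$$

*Step 2: the renewal equation.* Multiply the identity in (15) by $\mu^2e^{-\mathrm i\xi}$ and take imaginary parts:
$$\sum_{k\ge2}s_k\mu^{2-k}\sin((2k-1)\xi)=-\sigma\mu(\mu+s).$$
Let $c_k=1+\sin((2k-1)\xi)$. Then $c_k\ge0$, $|c_{k+1}-c_k|\le2\sigma$, and
$$c_2=1+3\sigma-4\sigma^3=(1-\sigma)(1+2\sigma)^2.$$
With $\ell=\min\{2\sigma,c_2\}$, it follows that $c_k\ge c_2-(k-2)\ell$ for all $k\ge2$. Using (14), then $\mu\le1$ and (13), we obtain
$$\begin{aligned}r(1-y+yv)\ge\sum_{k\ge2}s_k\mu^{2-k}&=\sigma\mu(\mu+s)+\sum_{k\ge2}s_k\mu^{2-k}c_k\\&\ge\sigma\mu(1+\mu-u)+uc_2-(r-u)\ell.\end{aligned}$$
Divide by $r$ and substitute (6). The result is
$$(1-y)C_0+yC_1\le0,\tag{19}$$
where
$$C_0=\sigma(N-\mu)+c_2-1,\qquad C_1=\sigma B+hc_2-(1-h)\ell-v.$$

*Step 3: both coefficients are positive.* First, $C_0>\sigma+c_2-1=4\sigma(1-\sigma^2)\ge0$. For $C_1$, there are three cases.

(i) Let $\sigma\le\frac79$. By $\ell\le2\sigma$, (16) and (17),
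$$C_1>h\big(\tfrac{15}4\sigma-4\sigma^3-\min\{1,2\sigma\}\big).$$
The expression in parentheses is concave on $[0,\frac12]$ and on $[\frac12,\frac79]$. Its values at $0$, $\frac12$ and $\frac79$ are $0$, $\frac38$ and $\frac{101}{2916}$. Hence $C_1>0$.

(ii) Let $\sigma>\frac79$ and $h\le\frac12$. Then $4\sigma^3>1+\sigma$, so $\ell=c_2<2\sigma$. Therefore
$$C_1>\sigma(2-\tfrac54h)-2\sigma(1-2h)-2h=h(\tfrac{11}4\sigma-2)>0.$$

(iii) Let $\sigma>\frac79$ and $h>\frac12$. Now $\ell=c_2\ge6(1-\sigma)$ and $\sigma>3(1-\sigma)$. By (18), and then (16) and (17),
$$\begin{aligned}C_1&\ge\sigma(B-v)+(1-\sigma)(12h-6-v)\\&>(1-\sigma)(3B-4v+12h-6)\ge(1-\sigma)h/4\ge0.\end{aligned}$$

In all cases, (19) is contradicted. ∎

*Proof of the sharpness in Theorem 3.1.* For $h=1$, we have $R(\alpha,1)=r$. This value is attained by the two-state chain
$$i_*=0,\qquad p(0,0)=1-r,\quad p(0,1)=r,\quad p(1,0)=1,\tag{20}$$
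whose second eigenvalue is $-r$. For $h<1$, we approach each of the two terms in (4).

On $\{0,1,2\}$, with $i_*=0$ and $0<\varepsilon<1$, take
$$p(0,1)=r(1-\varepsilon),\quad p(0,2)=rh\varepsilon,\quad p(1,0)=1,\quad p(2,0)=h,$$
and put the remaining mass on the diagonal. This chain is reversible, with $\pi=(\alpha,\beta(1-\varepsilon),\beta\varepsilon)$ and $\phi_*=h$. As $\varepsilon\to0$, one of its eigenvalues tends to $-r$.

For the second term, let $\vartheta=(1-h)/(1+h)$. Define a birth-and-death chain on $\{0,\dots,L\}$, with $i_*=0$, by the symmetric weights
$$a(0,0)=\alpha-h\beta,\qquad a(k-1,k)=h\beta\vartheta^{k-1}\quad(1\le k\le L),\qquad a(L,L)=(1-h)\beta\vartheta^{L-1}.\tag{21}$$
Then $\pi(0)=\alpha$ and $\pi(\{k,\dots,L\})=\beta\vartheta^{k-1}$ for $k\ge1$. If $S\subseteq D$ has least element $k$, then $a(S,S^c)\ge a(k,k-1)\ge h\pi(S)$, with equality for $S=\{k,\dots,L\}$. So $\phi_*=h$.

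Let $x_0=2hr+h-1$ and $\mu=J_h(x_0)$, so that $x=\max\{x_0,\omega\}$. Put $f(k)=(-z)^k$. From a state $1\le k<L$, the chain moves down with probability $(1+h)/2$ and up with probability $(1-h)/2$. By (7), $(P+\mu)f$ vanishes at these states. At the endpoints,
$$(P+\mu)f(0)=1+\mu-hr(1+z),\qquad|(P+\mu)f(L)|\le2z^L.$$
Note that $\vartheta z^2=\omega^2/x^2$.

If $x_0>\omega$, the value at $0$ vanishes by (8), and $\vartheta z^2<1$. Hence $\|(P+\mu)f\|\to0$ as $L\to\infty$, while $\|f\|^2\ge\alpha$. If $x_0\le\omega$, then $\vartheta z^2=1$. Hence $\|(P+\mu)f\|$ stays bounded, while $\|f\|\to\infty$.

In both cases $\|(P+\mu)f\|/\|f\|\to0$. Since $P$ is self-adjoint, it has an eigenvalue tending to $-\mu$. ∎

### 3.2. The optimal constant and the numerical radius

For a non-reversible chain, $\rho(P)$ only describes the asymptotic rate of convergence. Estimates at a given step can be obtained from the numerical radius
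$$w(P)=\max\{|\langle f,Pf\rangle|:\ f\in L_0^2(\pi),\ \|f\|=1\},$$
where $L_0^2(\pi)$ is the space of complex functions with mean zero. One has $\rho(P)\le w(P)$, with equality for reversible chains.

**Theorem 3.2.** *Let $P$ be irreducible, with $\alpha>\frac12$. Then*
$$1-\rho(P)^2\ \ge\ 1-w(P)^2\ \ge\ \frac{2\alpha-1}{\alpha^2}\,\phi_*^2\ \ge\ (2\alpha-1)\,\bar\phi^2.\tag{22}$$
*For each $\alpha\in(\frac12,1)$, some reversible chain gives equality throughout. In addition, $w(P)^2\le1-h^2$ whenever $0<h\le\min\{\phi_*,2\alpha-1\}$.*

**Corollary 3.2.** *Let $P$ be irreducible, with $\alpha>\frac12$. For all $i\in E$ and $k\ge1$,*
$$\|P^k(i,\cdot)-\pi\|_{TV}^2\le\frac{1-\pi(i)}{\pi(i)}\,w(P)^{2k}\le\frac{1-\pi(i)}{\pi(i)}\big(1-(2\alpha-1)\bar\phi^2\big)^k.$$
*If $P$ is reversible, both bounds may be divided by $4$.*

*Proof.* The numerical radius of an operator $M$ on a complex Hilbert space satisfies $\|M\|\le2w(M)$ and Berger's inequality $w(M^k)\le w(M)^k$; see [12]. So the adjoint of $P^k$ has norm at most $2w(P)^k$ on $L_0^2(\pi)$. In the reversible case, the norm is $w(P)^k$. This adjoint maps $\mathbf 1_{\{i\}}/\pi(i)-1$, whose squared norm is $(1-\pi(i))/\pi(i)$, to $P^k(i,\cdot)/\pi-1$. By the Cauchy–Schwarz inequality, the norm of the latter function is at least $2\|P^k(i,\cdot)-\pi\|_{TV}$. ∎

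*Proof of Theorem 3.2.* The last inequality in (22) follows from (1). The chain (20) has $\rho=r$ and $\bar\phi=1/\alpha$. It gives equality throughout, because $1-r^2=(2\alpha-1)/\alpha^2$.

Let $\mu=w(P)\le1$. For the middle inequality, it suffices to show that $\mu^2\le\omega^2+h^2r^2$ whenever $h<1$ and $h\le\phi_*$. We may suppose that $\mu>\omega$.

Choose a unit vector $f\in L_0^2(\pi)$ and an angle $\theta$ with $e^{-\mathrm i\theta}\langle f,Pf\rangle=\mu$. Let $P^*$ be the adjoint of $P$, and put
$$A=\tfrac12(e^{-\mathrm i\theta}P+e^{\mathrm i\theta}P^*),\qquad\tilde P=\tfrac12(P+P^*).$$
The operator $A$ is self-adjoint and preserves $L_0^2(\pi)$, and $f$ maximizes its quadratic form on the unit sphere of that space. Hence $Af=\mu f$. The entries of $A$ are bounded in modulus by those of $\tilde P$. The chain $\tilde P$ has the same $\pi$, $\phi_*$ and $s$ as $P$, and therefore the same $u$ and $y$.

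Let $g$ be the function $g_\mu$ of Lemma 3.2 for the chain $\tilde P$, and put
$$Y=\sum_{i\in D}\pi(i)g(i),\qquad G=\sum_{j\in D}\tilde p(i_*,j)g(j).$$
By (12), the Neumann series for $(\mu-\tilde P_D)^{-1}$ converges, so this matrix has non-negative entries. Thus $\mu|f|\le\tilde P|f|$ implies $|f|\le|f(i_*)|\,g$. Rescale $f$ so that $f(i_*)=1$. Since $f$ has mean zero,
$$\alpha\le Y.\tag{23}$$
This excludes $\mu=1$, for which $g=1$ and $Y=\beta<\alpha$.

Stationarity gives $\alpha+Y=\alpha(s+G)+\mu Y$, that is,
$$(1-\mu)Y=\alpha(G-u).\tag{24}$$
The number $G$ is the left-hand side of (14) for $\tilde P$. By (6) and (8), it follows that
$$Y\le\beta\Big(\frac{1-y}{\mu}+\frac{2hy}{x-1+h}\Big).\tag{25}$$
Comparing (23) and (25), either $\mu\le r$ or $x-1+h\le2hr$. In the first case, $\mu^2\le r^2\le\omega^2+h^2r^2$. In the second case, $x\le1+h$ gives
$$\sqrt{\mu^2-\omega^2}=\tfrac12(x-\omega^2/x)\le\tfrac12(x-1+h)\le hr.$$
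This proves (22).

Now assume also that $h\le2\alpha-1$, so that $\beta\le(1-h)/2$. We show that $\mu>\omega$ is impossible. Since $x>\omega>1-h$,
$$\beta\Big(1+\frac1\mu\Big)\le\frac{1-h}{\omega}<1,\qquad\beta\Big(h+\frac{2h}{x-1+h}\Big)\le\beta\Big(h+1+\frac{\omega}{1-h}\Big)\le\frac{\omega^2+\omega}{2}<1.$$
By (6) and (25), we get
$$Y+\alpha u<1,\qquad\text{or equivalently}\qquad Y-\beta<\alpha s.\tag{26}$$

Put $\delta=\mu-\cos\theta$. The function $1-f$ vanishes at $i_*$, has mean one, and satisfies $(\mu-A)(1-f)=\delta$. By (12),
$$\delta=\langle1-f,(\mu-A)(1-f)\rangle\ge(\mu-\omega)\|1-f\|^2>0.$$
On $D$, we have $(\mu-\tilde P_D)|1-f|\le\delta$ and $(\mu-\tilde P_D)(g-1)=1-\mu$. Hence $(1-\mu)|1-f|\le\delta(g-1)$. Taking means gives
$$0<1-\mu\le\delta(Y-\beta).\tag{27}$$
The equation $Af=\mu f$ at $i_*$ gives $\mu u+s\delta=\mu-s\cos\theta\le G$. By (24) and (27),
$$\alpha s\delta\le(1-\mu)(Y+\alpha u)\le\delta(Y-\beta)(Y+\alpha u).$$
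By (26), the right-hand side is smaller than $\alpha s\delta$, a contradiction. ∎

The threshold $\frac12$ cannot be lowered. Given $0<\alpha\le\frac12$, choose $\pi$ with largest mass $\alpha$ such that $E$ splits into two classes of mass $\frac12$. Let $p(i,j)=2\pi(j)$ when $i$ and $j$ lie in different classes, and $p(i,j)=0$ otherwise. This chain is reversible and irreducible, and has the eigenvalue $-1$. As $\varepsilon\to0$, the ergodic chains $\varepsilon I+(1-\varepsilon)P$ have $\rho\to1$, while $\bar\phi$ stays bounded away from zero.

### 3.3. Lower levels of concentration

For $\alpha\le\frac12$, further information is therefore needed. In the reversible case, the holding probability of the single state $i_*$ is enough.

**Theorem 3.3.** *Let $P$ be irreducible and reversible, let $i_*$ be any state, and put $s=p(i_*,i_*)$. If $0<h\le\phi_*$ (for instance, $h=\alpha\bar\phi$), then*
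$$\rho(P)\le J_h(1+h-2s).\tag{28}$$
*In particular, $\rho(P)^2\le1-h^2$ if $s\ge\frac12$ and $h\le1/\sqrt2$. As a function of $s\in[0,1)$ and $h\in(0,1)$, the bound (28) is best possible.*

*Proof.* Let $\lambda\ne1$ be an eigenvalue with $\mu=|\lambda|>\omega$. It is real, so (15) forces $\lambda=-\mu$. By (15), (14), (9) and (6),
$$\mu+s=-\sum_{k\ge2}s_k\lambda^{1-k}\le\frac{r(1-y)}{\mu}+rhyz\le uz.$$
Thus $1+\mu\le u(1+z)$, and (8) gives $x\le1+h-2s$. Since $\mu=J_h(x)$, this proves (28). If $s\ge\frac12$ and $h\le1/\sqrt2$, then $1+h-2s\le h\le\omega$, which gives the particular case.

For sharpness, use the chains (21) with $r=(1-s)/h$. Their analysis requires only $hr\le1$. They have $p(0,0)=s$ and $x_0=1+h-2s$. ∎

## 4. Application to the Metropolis–Hastings dynamics

Let $H\ge0$ vanish only at $i_*$, and put $\Delta=\min_{i\ne i_*}H(i)$. Let $(q(i,j))$ be a symmetric irreducible transition matrix, and let $F$ map $(0,1]$ into $(0,1]$. The Metropolis–Hastings chain $P_T$ is defined, for $i\ne j$, by
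$$\pi_T(i)p_T(i,j)=q(i,j)\,F\big(e^{-|H(i)-H(j)|/T}\big)\min\{\pi_T(i),\pi_T(j)\}.$$
Let $\kappa$ be the minimum of $q(i,j)F(e^{-|H(i)-H(j)|/T})$ over the edges of the transition graph.

Let $m$ be the least total elevation gain of Holley and Stroock [8]. It is the smallest number such that any two states $i,j$ are joined by a path on which $H\le H(i)+H(j)+m$. For each $i\in D$, choose such a path from $i$ to $i_*$, without loops. Let $b\le n-1$ be the largest number of these paths that use the same oriented edge.

**Theorem 4.1.** *Let $\eta=(\kappa/b)e^{-m/T}$. For every $T>0$,*
$$\rho(P_T)\le J_\eta\big(\eta-1+2e^{-\Delta/T}\big).$$
*If $T\le\Delta/\log2$, then $\rho(P_T)^2\le1-\min\{\eta^2,\frac12\}$.*

*Proof.* We bound $\phi_*$ by the usual canonical path argument. Let $S\subseteq D$ and $i\in S$. The path from $i$ to $i_*$ leaves $S$ through an edge $(k,l)$ with $\max\{H(k),H(l)\}\le H(i)+m$. Thus $a(k,l)\ge\kappa e^{-m/T}\pi_T(i)$. Summing over $i\in S$ gives
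$$b\,a(S,S^c)\ge\kappa e^{-m/T}\pi_T(S),$$
so $\phi_*\ge\eta$. Moreover, $1-p_T(i_*,i_*)\le e^{-\Delta/T}$. The two claims follow from Theorem 3.3, with $h=\eta$ and $h=\min\{\eta,1/\sqrt2\}$ respectively. ∎

## 5. Discussion

Theorem 4.1 of [7] bounds $\rho(P_T)^2$ by $1-K^2e^{-2m/T}$, for an explicit constant $K$. It requires
$$T\le\frac{\Delta}{\log(\alpha(n-1)/(1-\alpha))}$$
for a confidence level $\alpha$ above the threshold in (2). The condition $T\le\Delta/\log2$ obtained here does not involve the size of the state space, and allows $\pi_T(i_*)$ to be arbitrarily small. The exponent $2m/T$ is unchanged. As $T\to0$, the path methods of [8, 9] give the correct exponent $m/T$ for the Metropolis chain, and remain preferable in that limit. The chains (21) show that the square of the conductance cannot be avoided in a bound depending only on $\alpha$ and $\phi_*$.

The results are optimal in two different senses. Theorem 3.1 gives the exact extremal value for each pair $(\alpha,\phi_*)$ with $\alpha>\frac12$. For the symmetric constant, Theorem 3.2 gives the best factor in an inequality of the form (2), but not the extremal value for each pair $(\alpha,\bar\phi)$.

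Finally, the inequality $w(P)\le R(\alpha,\phi_*)$ holds for reversible chains by Theorem 3.1, and for all chains with $\phi_*\le2\alpha-1$ by Theorem 3.2. We do not know whether it holds for every chain with $\alpha>\frac12$.
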